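# Superlinear Symmetrized Sinkhorn: The Optimal Contraction for Bounded Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetrized Sinkhorn computes a Schrödinger bridge by updating both potentials concurrently. For a scaled cost bounded by $M$, the paper *Symmetrized Schrödinger Bridge Matching* states that $\ell$ concurrent projections multiply the dual gap by at most $k^\ell$, with $k=1-e^{-22M}$. We ask for the best $k$ that the same projections can deliver under the same hypothesis. The answer tends to zero: once $\ell\ge Ce^{2M}$, it is $\Theta(e^{2M}/\ell)$, with universal constants. We give an algorithm attaining this superlinear rate from zero potentials on arbitrary marginals, and a matching lower bound for all deterministic methods. At moderate accuracy, reducing the gap by a factor $e^{-L}$ takes $e^{2M/3}L^{2/3}$ projections, up to powers of $M$. Sinkhorn needs order $e^{2M}L$, and the local rates of momentum methods give order $e^{M}L$. We also show that the original inequality needs a prefactor, and that the exact worst-case rate of the original iteration is $\tanh^2M$.

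## 1 Introduction

The static Schrödinger bridge (SB) problem, equivalently entropic optimal transport, is usually solved with the Sinkhorn algorithm (Cuturi, 2013; Nutz, 2021). The algorithm touches the cost only by integrating a function against a Gibbs kernel. This operation makes sense on general spaces and is typically the expensive part of the computation, so it is a natural unit of work.

Building on Kurras (2015), Anonymous (n.d.) performs the two Sinkhorn projections in parallel and then rescales. We call one such pair of projections a *round*. The main theorem of that paper, its Proposition 3.1, asserts a linear rate that depends only on a bound $M$ for the cost divided by the regularization. With $R=e^{2M}$, the asserted factor is $1-R^{-11}$. Hilbert's metric gives $1-\Theta(R^{-1})$ (Franklin & Lorenz, 1989), and momentum gives $1-\Theta(R^{-1/2})$ near the solution (Chen & Xu, 2026). All three are linear rates.

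The last two rates reflect the worst possible spectral gap. Our starting point is that a bounded cost also limits how many slow modes exist and where they live. A method that remembers its earlier projections can exploit both facts. Table 1 summarizes the outcome.

**Table 1:** Average factor by which one round multiplies the dual gap, in the worst case for given $R=e^{2M}$.

| | Factor | Scope |
|---|---|---|
| Anonymous (n.d.) | $1-R^{-11}$ | needs a prefactor |
| Franklin & Lorenz (1989) | $1-\Theta(R^{-1})$ | global |
| Chen & Xu (2026), at the worst spectral gap | $1-\Theta(R^{-1/2})$ | local |
| **Proposition 3.1** | $\big(1+C^{-1}(\ell/R+\sqrt{\ell/(M^3R)})\big)^{-1}$ | global, $\ell\ge CM^5R^{1/3}$ |
| **Proposition 3.2** | $\big(1+C(\ell/R+\sqrt{\ell/R})\big)^{-1}$ | lower bound |

We make three contributions. First, we prove a global superlinear rate that is independent of the dimension and the marginals. Second, we prove that no deterministic method does better, up to universal constants for $\ell\gtrsim R$ and up to powers of $M$ otherwise. Third, we find the exact rate of the original iteration, which shows that its update rule must be changed to obtain these gains.

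## 2 Schrödinger Bridge Problem and Concurrent Projections

**The dual problem.** Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be Polish probability spaces. Let $c_\lambda=c/\lambda$ be measurable with $|c_\lambda|\le M$, where $M\ge1$, and put $R=e^{2M}$. The Gibbs measure is $\mathcal G=K\,\mu\otimes\nu$, where $K=e^{-c_\lambda}/\mathcal Z$ has integral one. Thus $R^{-1}\le K\le R$.

We view a pair $z=(\varphi,\psi)$ as one function on $\mathcal X\sqcup\mathcal Y$. Write $z^\oplus(x,y)=\varphi(x)+\psi(y)$ and $\pi_z=e^{z^\oplus}\mathcal G$. The dual functional
$$F(z)=\mu(\varphi)+\nu(\psi)-\iint e^{z^\oplus}\,\mathrm d\mathcal G+1$$
is invariant under adding multiples of $\xi=(1,-1)$. It has a bounded maximizer $z_*$, and $\pi_*=\pi_{z_*}$ minimizes the relative entropy $H(\cdot|\mathcal G)$ over couplings of $\mu$ and $\nu$ (Nutz, 2021). The dual gap is
$$\Delta(z):=F(z_*)-F(z)=\pi_*(e^u-1-u),\qquad u=(z-z_*)^\oplus. \tag{1}$$
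It equals $H(\pi_*|\pi_z)$ when $\pi_z$ has mass one, for example at $z=0$.

**Symmetrized Sinkhorn.** Define
$$\mathsf Kh=\Big(\int K(\cdot,y)h(y)\,\nu(\mathrm dy),\ \int K(x,\cdot)h(x)\,\mu(\mathrm dx)\Big),\qquad Tz=-\log\mathsf Ke^z .$$
The map $T$ is the concurrent projection, and $Tz_*=z_*$. The iteration of Anonymous (n.d.) is
$$z^{\rm sym}_0=0,\qquad z^{\rm sym}_\ell=Tz^{\rm sym}_{\ell-1}-\log\sqrt{\kappa_\ell}, \tag{2}$$
where the scalar $\kappa_\ell$ restores unit mass.

**Rounds.** A round is one evaluation of $\mathsf Kh$ for a bounded measurable $h$. Once $\mathsf K1$ is known, this is equivalent to one evaluation of $T$, because $\mathsf Kh=\mathsf K(h+t)-t\mathsf K1$. A *method* is any deterministic adaptive procedure that knows $\mu,\nu,M,\mathcal Z$ and otherwise sees the cost only through rounds. (The first product with $e^{-c_\lambda}$ reveals $\mathcal Z$.) Its queries and output are not restricted to any linear span.

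Throughout, $C$ denotes a universal constant whose value may change between occurrences.

## 3 Theoretical Analyses

Our main result keeps the hypothesis, the initialization and the form of the original inequality, and replaces its constant.

**Proposition 3.1 (Superlinear convergence).** *For every $\ell\ge CM^5R^{1/3}$, Algorithm 1 uses at most $\ell$ rounds and returns $z_\ell$ with*
$$F(z_*)-F(z_\ell)\ \le\ \|z_\ell^\oplus-z_*^\oplus\|_\infty^2\ \le\ k_\ell^{\,\ell}\,\big(F(z_*)-F(0)\big), \tag{3}$$
*where*
$$k_\ell=\bigg(1+\frac1C\Big(\frac\ell R+\sqrt{\frac{\ell}{M^3R}}\Big)\bigg)^{-1}.$$

The middle term of (3) also gives convergence of the potentials, modulo $\xi$, in every $L^p$ with $p\le\infty$. The next result shows that both terms of $k_\ell$ have the right form.

**Proposition 3.2 (Optimality).** *Let $\mu=\nu$ be uniform on $[0,1]$ and let $\ell\ge R^{1/3}$. For every method using at most $\ell$ rounds, there is a cost with $|c_\lambda|\le M$ and $\Delta(0)>0$ on which its output $z$ satisfies*
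$$\Delta(z)\ \ge\ \frac1{20}\bigg(1+C\Big(\frac\ell R+\sqrt{\frac\ell R}\Big)\bigg)^{-\ell}\Delta(0). \tag{4}$$

Hence the optimal factor is $\Theta(R/\ell)$ for $\ell\ge CR$. An initial delay is unavoidable, since by (4) the first $\lceil R^{1/3}\rceil$ rounds gain at most a universal factor in the worst case.

**Corollary 3.3 (Round complexity).** *Let $\mathcal N(M,L)$ be the least number of rounds with which some method guarantees $\Delta(z)\le e^{-L}\Delta(0)$ on all instances. For $L\ge C$,*
$$C^{-1}R^{1/3}L^{2/3}\le\mathcal N(M,L)\le CR^{1/3}\big(ML^{2/3}+M^5\big)\qquad\text{if }L\le R,$$
$$\mathcal N(M,L)=\Theta\Big(\frac{L}{\log(1+L/R)}\Big)\qquad\text{if }L\ge R.$$
*For fixed $M$, $\mathcal N(M,L)=(1+o(1))L/\log L$ as $L\to\infty$.*

Finally, we return to iteration (2). Part (i) below is a routine consequence of Birkhoff's theorem, included for comparison.

**Proposition 3.4 (The original iteration).** *Let $\tau=\tanh M$ and $\ell\ge1$.*

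*(i) On every instance, $\Delta(z^{\rm sym}_\ell)\le4R^8\tau^{2\ell-2}\Delta(0)$.*

*(ii) The supremum of $\Delta(z^{\rm sym}_\ell)/\Delta(0)$ over instances with $|c_\lambda|\le M$ is at least $\tau^{2\ell}$.*

*(iii) There is a bounded cost on two-point spaces with $\Delta(z_1^{\rm sym})>\Delta(0)$.*

By (ii), iteration (2) needs $\Omega(RL)$ rounds. By (iii), Eq. (8) of Anonymous (n.d.) cannot hold as written for any $k\le1$. Its proof relies on Eq. (30) there, which would make $F$ monotone along (2). We use no result of that paper.

## 4 Superlinear Symmetrized Sinkhorn

The algorithm solves $Tz=z$ by inexact Newton steps. Like (2), it is unchanged when the two marginals are exchanged.

### 4.1 The Linearized Projection

For bounded $z$, define the Markov operator $P_zh=\mathsf K(e^zh)/\mathsf Ke^z$. Applying it costs one round once $Tz$ is known. We have
$$T(z+h)=Tz-P_zh-Q_z(h),\qquad Q_z(h):=\log P_ze^h-P_zh\in\big[0,\tfrac12\|h\|_\infty^2\big], \tag{5}$$
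by Jensen's inequality and Hoeffding's lemma.

Let $m_z$ be the measure on $\mathcal X\sqcup\mathcal Y$ formed by the two marginals of $\pi_z$. Its density relative to $(\mu,\nu)$ is $e^{z-Tz}$. The operator $P_z$ is a self-adjoint contraction on $L^2(m_z)$, with $P_z\xi=-\xi$. Let $\Pi_z$ be the orthogonal projection onto $\xi$ in this space. Set
$$\varrho_n=\frac nR+\sqrt{\frac n{M^3R}},\qquad g(n)=\frac n2\log(1+\varepsilon_0\varrho_n).$$

**Proposition 4.1 (Linear solver).** *There is a universal $\varepsilon_0\in(0,1]$ with the following property. Given bounded $z$ and $b$, the value $Tz$, and $\gamma\in[0,1]$, $n\ge1$, one can compute in $n+1$ rounds a function $h$ with*
$$\|(I+\gamma P_z)h-(I-\Pi_z)b\|_\infty\le R^Ce^{-g(n)}\|b\|_\infty,\qquad\|h\|_\infty\le R^C\|b\|_\infty .$$

For large $n$, the solver is the conjugate gradient method. For small $n$, it splits the space according to the row and column sums of the scaled kernel. The part with small sums is well conditioned. The part with large sums has few slow modes, and these need to be learned only once.

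### 4.2 Continuation from Zero Potentials

Write $\epsilon(z)=\|Tz-z\|_\infty$. To reach the region where Newton steps converge, we follow the solutions of $z=\gamma Tz$ from $\gamma=0$ towards $\gamma=1$.

**Proposition 4.2 (Warm start).** *For each fixed $p\ge1$, at most $C_pM^5R^{1/3}$ rounds produce a bounded $z$ with $\epsilon(z)\le R^{-p}$.*

### 4.3 The Algorithm

A *Newton step of size $n$* replaces $z$ by $z+h$, where $h$ comes from Proposition 4.1 with $\gamma=1$ and $b=Tz-z$. It then evaluates $T$ at the new point, for a total of $n+2$ rounds. Let $\Lambda=C_0M$, with the universal constant $C_0\ge3$ fixed in (12). Let $n_0$ be the least integer with $g(n_0)\ge2\Lambda$.

> **Algorithm 1** Superlinear symmetrized Sinkhorn.
>
> **Input:** $\mu,\nu,M$ and a budget of $\ell$ rounds.
> 1. Compute $T0$ and $T(T0)$.
> 2. Use Proposition 4.2 to find $z$ with $\epsilon(z)\le e^{-8\Lambda}$.
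> 3. If $\epsilon(T0)<\epsilon(z)$, replace $z$ by $T0$.
> 4. Take six Newton steps of size $n_0$, then six of size $2n_0$, six of size $4n_0$, and so on.
> 5. Shorten the first step that would exceed the budget so that it fits, skipping it if its size falls below $n_0$. Return $z$.

## 5 Related Works

Linear convergence of Sinkhorn for bounded costs follows from Birkhoff (1957) and Franklin & Lorenz (1989). Carlier (2022) gave a convexity proof, which Anonymous (n.d.) adapts. Rates polynomial in $\lambda$ are known under geometric assumptions on the cost and marginals (Chizat et al., 2024; Chiarini et al., 2024). Proposition 3.2 shows that boundedness alone cannot give such rates for any method. This is compatible with sublinear bounds such as that of Léger (2021), which control the marginal error rather than the relative dual gap.

Among accelerated schemes, Chen & Xu (2026) prove global linear convergence and a local rate governed by the square root of the spectral gap. They also describe a related warm-start analysis by Gao, Qu, Ye and Udell. Newton steps with conjugate gradients were used for scaling by Knight & Ruiz (2013) and Brauer et al. (2017). The closest algorithm to ours is that of Kemertas et al. (2025), who anneal a discount factor in the Newton system. Their superlinear convergence is local and counts Newton steps, each priced through a spectral gap, whereas (3) is global and counts every kernel product. The equation $z=\gamma Tz$ is that of unbalanced transport (Chizat et al., 2018). The fast scaling algorithms of Cohen et al. (2017) and Allen-Zhu et al. (2017) read matrix entries and so lie outside the round model.

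Several of our tools have classical sources. Superlinear bounds for conjugate gradients through traces and determinants appear in Winther (1980), Axelsson & Kaporin (2000) and Karátson (2005). Reuse of work across right-hand sides is studied by Chan & Wan (1997) and Dunagan & Harvey (2007), and Lemma A.4 is a variant of their ideas. Inexact preconditioning of two-term iterations goes back to Golub & Overton (1988). The lower bound follows the resisting-oracle method of Nemirovski & Yudin (1983). We use measurable partitions in place of rotations, which would destroy the pointwise bounds on the kernel.

## 6 Conclusion

For bounded costs, the best contraction obtainable from $\ell\gtrsim e^{2M}$ concurrent projections is of order $e^{2M}/\ell$. Progress begins after $e^{2M/3}$ rounds, up to powers of $M$, and we have not determined those powers. The lower bound concerns deterministic guarantees that are uniform over spaces. It does not cover randomized methods or bounds that depend on the support size. Algorithm 1 assumes exact arithmetic and stores $O(\ell)$ functions. Its constants are not optimized, and we make no empirical claim.

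# Appendix

## A Proofs

Since $R>7$, universal constants and powers of $M$ can be absorbed into $R^C$.

### A.1 Preliminaries

The map $T$ is nonexpansive in $\|\cdot\|_\infty$. Write $[z]=\operatorname{osc}\varphi+\operatorname{osc}\psi$, where $\operatorname{osc}=\sup-\inf$. Birkhoff's theorem says that a positive kernel whose cross-ratios are at most $e^{D}$ contracts the distance $\operatorname{osc}\log(f/f')$ between positive functions by the factor $\tanh(D/4)$. Here $D=4M$, so
$$[Tz-Tz']\le\tau[z-z'],\qquad\tau=\tanh M=\frac{R-1}{R+1}. \tag{6}$$

**Lemma A.1.**

*(a) One can choose $z_*$ with $\|z_*\|_\infty\le3M$.*

*(b) For bounded $z$, $[z-z_*]\le4R\epsilon(z)$. If $5R\epsilon(z)\le1$, then $\Delta(z)\le\|(z-z_*)^\oplus\|_\infty^2\le25R^2\epsilon(z)^2$.*

*(c) $\epsilon(T0)^2\le2R^6\Delta(0)$.*

*Proof.* (a) Since $z_*=Tz_*$, each component has oscillation at most $2M$. Also
$$\mu(\varphi_*)+\nu(\psi_*)=H(\pi_*|\mathcal G)\in[0,H(\mu\otimes\nu|\mathcal G)]\subset[0,2M].$$
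Add a multiple of $\xi$ to make the two means equal.

(b) By (6), $(1-\tau)[z-z_*]\le[Tz-z]\le4\epsilon(z)$, and $(1-\tau)^{-1}\le R$. For $u=(z-z_*)^\oplus$ we have $\pi_*(e^u)=\mu(e^{z-Tz})$, so $|\log\pi_*(e^u)|\le\epsilon(z)$. Hence $\|u\|_\infty\le\operatorname{osc}u+\epsilon(z)\le5R\epsilon(z)$. Now use (1) and $e^u-1-u\le u^2$ for $|u|\le1$.

(c) We have $\epsilon(T0)=\|\log P_0(1/\mathsf K1)\|_\infty$ and $R^{-1}\le\mathsf K1\le R$. Three estimates each cost a factor $R$: first, $|\log t|\le R|t-1|$ for $t\ge R^{-1}$; second, $P_0$ has transition density at most $R$; third, $|1/\mathsf K1-1|\le R|\mathsf K1-1|$. The components of $\mathsf K1$ are the marginal densities of $\mathcal G$. By Pinsker's inequality, each lies within $\sqrt{2H(\pi_*|\mathcal G)}=\sqrt{2\Delta(0)}$ of $1$ in $L^1$. ∎

### A.2 Proposition 4.1

Fix $z=(\varphi,\psi)$ and drop it from the subscripts. Let $\alpha\propto e^\varphi\mu$ and $\beta\propto e^\psi\nu$ be probability measures, and let $\omega=\alpha+\beta$ on $\mathcal X\sqcup\mathcal Y$. With $\bar K=e^{M-c_\lambda}\in[1,R]$, put
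$$w(x)=\int\bar K(x,y)\,\beta(\mathrm dy),\qquad w(y)=\int\bar K(x,y)\,\alpha(\mathrm dx).$$
Then $1\le w\le R$, the function $w$ is computable from $z$ and $Tz$, and $w\omega\propto m_z$. In this subsection $\langle f,h\rangle=\omega(wfh)$, with norm $\|\cdot\|$, and $\|h\|_A^2=\langle h,Ah\rangle$. Functions also denote multiplication operators.

With $\zeta=\xi/w$, define
$$A=\gamma(I+P)+(1-\gamma)(I-\Pi)+\tfrac12\zeta\otimes\zeta=:I+E .$$
Applying $A$ costs one round and preserves boundedness. All functions generated below are therefore bounded.

**Lemma A.2.** *We have $w^{-1}\preceq A\preceq3I$, and $\|w^{1/2}E\|_{\rm HS}^2\le4R$ in Hilbert–Schmidt norm. If $Av\perp\xi$, then $(I+\gamma P)(I-\Pi)v=Av$.*

*Proof.* Let $\vartheta=\langle\zeta,h\rangle=\alpha(h)-\beta(h)$. Since $\bar K\ge1$ and $w\ge1$,
$$\langle h,(I+P)h\rangle=\iint(h^\oplus)^2\bar K\,\mathrm d\alpha\,\mathrm d\beta\ge\omega(h^2)+2\alpha(h)\beta(h)\ge\omega(h^2)-\tfrac12\vartheta^2,$$
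$$\langle h,(I-\Pi)h\rangle=\min_t\|h-t\xi\|^2\ge\min_t\omega\big((h-t\xi)^2\big)=\omega(h^2)-\tfrac12\vartheta^2 .$$
Thus $\langle h,Ah\rangle\ge\omega(h^2)=\langle h,w^{-1}h\rangle$. The upper bound follows from $\|\zeta\|^2=\omega(1/w)\le2$.

Next, $E=\gamma P-(1-\gamma)\Pi+\frac12\zeta\otimes\zeta$. Using $\bar K^2\le R\bar K$,
$$\|w^{1/2}P\|_{\rm HS}^2=\iint\bar K^2\Big(\frac1{w(x)}+\frac1{w(y)}\Big)\mathrm d\alpha\,\mathrm d\beta\le2R .$$
Also $\|w^{1/2}\Pi\|_{\rm HS}\le\sqrt R$ and $\frac12\|w^{1/2}\zeta\|\|\zeta\|\le1$. Hence $\|w^{1/2}E\|_{\rm HS}\le\sqrt{2R}+1\le2\sqrt R$.

Finally, $A=(I+\gamma P)(I-\Pi)+\frac12\zeta\otimes\zeta$ and $A\xi=\zeta$. If $Av\perp\xi$, then $\langle\zeta,v\rangle=0$, which gives the last claim. ∎

Put $b'=(I-\Pi)b$ and $v_*=A^{-1}b'$. We approximate $v_*$ in two ways.

**Lemma A.3.** *After $n$ conjugate gradient steps from zero, $\|v_n-v_*\|_A^2\le(1+\frac n{12R})^{-n}\|v_*\|_A^2$.*

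*Proof.* We may assume that no residual vanishes. The normalized residuals $q_0,\dots,q_{n-1}$ are orthonormal. Set $a_i=\langle q_i,Aq_i\rangle$, $a_i'=\langle q_i,A^{-1}q_i\rangle$ and $s_i=a_i+a_i'-2\ge0$. Since
$$A+A^{-1}-2I=EA^{-1}E\preceq EwE,$$
Lemma A.2 gives $\sum_is_i\le4R$.

Each step does at least as well as exact line search along $q_i$, which multiplies the squared error by $1-1/(a_ia_i')$. Moreover,
$$a_ia_i'=1+a_is_i-(a_i-1)^2\le1+3s_i .$$
The total factor is therefore at most $\prod_i3s_i/(1+3s_i)$. The function $s\mapsto\log\frac{3s}{1+3s}$ is increasing and concave, so Jensen's inequality finishes the proof. ∎

The second solver needs an amortized bound for repeated systems.

**Lemma A.4.** *Let $B$ be self-adjoint with $R^{-1}I\preceq B\preceq3I$ and $\|B-I\|_{\rm HS}^2\le S$, and let $0<\eta<1$. Any $J$ systems $Bv=b_j$, with adaptively chosen right-hand sides, can be solved to residual at most $\eta\|b_j\|$ using at most*
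$$8e^4MS+J\big(1+\log(3R/\eta^2)\big)$$
*products with $B$ in total.*

*Proof.* Keep one subspace $V$, initially zero, on which $B$ is known. For the current $b_j$, take the $v\in V$ whose residual $r=b_j-Bv$ is orthogonal to $V$. This choice minimizes $\|r\|_{B^{-1}}$, so $\|r\|^2\le3R\|b_j\|^2$. While $\|r\|>\eta\|b_j\|$, append $r/\|r\|$ to $V$, at the cost of one product, and recompute $v$.

Consider the first $m$ such steps, taken over all systems. The appended vectors $q_1,\dots,q_m$ are orthonormal. Let $V_i$ be the span of the first $i$. Extend them to an orthonormal basis of $V_m+BV_m$, and let $\tilde B=\mathsf L\mathsf L^{\mathsf T}$ be the Cholesky factorization of the compression of $B$ in this basis. Put $d_i=\mathsf L_{ii}^2$ and $a_i=\sum_{i'>i}\mathsf L_{i'i}^2$.

Since $\mathsf L=\tilde B\mathsf L^{-\mathsf T}$, column $i\le m$ of $\mathsf L$ spans the line $BV_i\cap V_{i-1}^\perp$. At step $i$, the residual $r=\|r\|q_i$ changes by a vector on this line and becomes orthogonal to $q_i$. Thus step $i$ multiplies $\|r\|^2$ by exactly $a_i/d_i$.

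For $t\ge R^{-1}$ we have $t-1-\log t\le8M(t-1)^2$, as one sees by treating $t\ge\frac12$ and $t<\frac12$ separately. Consequently
$$\sum_i\big(a_i+d_i-1-\log d_i\big)=\operatorname{tr}(\tilde B-I)-\log\det\tilde B\le8MS=:\Psi .$$
Use the arithmetic–geometric mean inequality and $-\log d\le1+2(d-1-\log d)$. For any set of $n\ge e^4\Psi$ steps, they give
$$\prod a_i/d_i\le(\Psi/n)^ne^{n+2\Psi}\le e^{-n}.$$

Apply this to the steps after which the residual still exceeds its tolerance. For each system, the corresponding product telescopes to at least $\eta^2/(3R)$. So there are at most $\max\{e^4\Psi,\,J\log(3R/\eta^2)\}$ such steps, and at most $J$ others. This bound does not depend on $m$, so the procedure terminates within it. ∎

**Lemma A.5.** *For $1\le n\le R$, at most $n$ rounds produce $v$ with*
$$\|v-v_*\|_A\le R^C\exp\Big(-\frac{n^{3/2}}{CM^{3/2}R^{1/2}}\Big)\|v_*\|_A .$$

*Proof.* Let $\theta=64e^4MR/n\in[1,R^C]$ and $\chi=\mathbf 1_{\{w>\theta\}}$. Define
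$$B=\chi A\chi+(1-\chi)=I+\chi E\chi .$$
By Lemma A.2, $B$ satisfies the hypotheses of Lemma A.4 with $S=4R/\theta$.

Split $h=h'+h''$ with $h'=\chi h$. Then $\|h\|_B^2=\|h'\|_A^2+\|h''\|^2$, and $\|h''\|^2\le\theta\,\omega(h^2)\le\theta\|h\|_A^2$. Therefore
$$\|h\|_A^2\le2\|h'\|_A^2+6\|h''\|^2\le6\|h\|_B^2,\qquad\|h\|_B^2\le2\|h\|_A^2+7\|h''\|^2\le9\theta\|h\|_A^2 .$$
So $\frac16B^{-1}A$, which is self-adjoint for $\|\cdot\|_A$, has spectrum in $[1/\kappa,1]$ with $\kappa=54\theta$.

Put $q=1-\kappa^{-1/2}$ and $v_{-1}=v_0=0$. Iterate
$$v_{j+1}=v_j+q^2(v_j-v_{j-1})+\tfrac16\tilde v_j,$$
where $\tilde v_j$ approximately solves $B\tilde v=b'-Av_j$, using Lemma A.4 with $\eta=1/(4\kappa R)$. The errors $e_j=v_j-v_*$ satisfy
$$e_{j+1}=2qXe_j-q^2e_{j-1}+f_j,\qquad X=\frac{(1+q^2)I-\frac16B^{-1}A}{2q},$$
with $\|f_j\|_A\le\frac16\cdot3R\eta\|e_j\|_A=\|e_j\|_A/(8\kappa)$.

The spectrum of $X$ lies in $[-1,1]$, where the Chebyshev polynomials of the second kind satisfy $|U_j|\le j+1$. Solving the recurrence, with $U_{-1}=0$, gives
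$$e_j=q^j\big(U_j(X)-qU_{j-1}(X)\big)e_0+\sum_{i<j}q^{j-1-i}U_{j-1-i}(X)f_i .$$
Let $\bar q=(1+q)/2$, so that $\sum_{t\ge0}(t+1)(q/\bar q)^t=4\kappa\bar q^2$. Then
$$\bar q^{-j}\|e_j\|_A\le8\kappa\|e_0\|_A+\tfrac12\max_{i<j}\bar q^{-i}\|e_i\|_A .$$
By induction, $\|e_J\|_A\le16\kappa\,e^{-J/(2\sqrt\kappa)}\|v_*\|_A$.

By Lemma A.4 and the choice of $\theta$, $J$ iterations cost at most $n/2+CMJ$ rounds. Take $J=\lfloor n/(2CM)\rfloor$ and recall that $\kappa$ is a constant multiple of $MR/n$. ∎

*Proof of Proposition 4.1.* If $n\ge R/M^3$, then $\varrho_n\le2n/R$ and we use Lemma A.3. Otherwise $g(n)\le\varepsilon_0n^{3/2}M^{-3/2}R^{-1/2}$ and we use Lemma A.5. For a small universal $\varepsilon_0$, both cases give
$$\|v-v_*\|\le R^Ce^{-g(n)}\|b\|_\infty,\qquad\|v\|\le R^C\|b\|_\infty,$$
because $R^{-1}I\preceq A\preceq3I$ and $\|b'\|\le\sqrt{2R}\|b\|_\infty$.

Spend one more round to form $h=b'-\gamma P(I-\Pi)v$. By the last claim of Lemma A.2,
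$$(I+\gamma P)h-b'=\gamma P(I+\gamma P)(I-\Pi)(v_*-v).$$
For every $f$ we have $|Pf|^2\le P(f^2)\le R\|f\|^2$ pointwise. Together with $\|b'\|_\infty\le2\|b\|_\infty$, this proves both estimates. ∎

For later use, we note that $g$ is increasing and
$$g(2n)\le4g(n),\qquad g(n)\ge\tfrac{\varepsilon_0}4\,n\min\{1,\varrho_n\}\ge\tfrac{\varepsilon_0}4\min\big\{n,\ n^{3/2}M^{-3/2}R^{-1/2}\big\}. \tag{7}$$
In particular, for each fixed $p$,
$$g(n)\ge pM\quad\text{whenever}\quad n\ge C_pM^{5/3}R^{1/3}. \tag{8}$$

### A.3 Proposition 4.2

Let $r_\gamma(z)=\gamma Tz-z$. The next lemma corrects residuals of order $1-\gamma$. A direct sup-norm argument would only allow order $(1-\gamma)^2$, which is too small for our purpose.

**Lemma A.6.** *Let $0\le\gamma<1$, $\|r_\gamma(z)\|_\infty\le(1-\gamma)/20$ and $P=P_z$. Let $h_0=0$ and $r_j=r_\gamma(z+h_j)$, and suppose that*
$$(I+\gamma P)(h_{j+1}-h_j)=r_j+e_j,\qquad\|e_j\|_\infty\le\tfrac{1-\gamma}8\|r_j\|_\infty . \tag{9}$$
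*Then $\|r_j\|_\infty\le2^{-j}/20$.*

*Proof.* Let $\mathsf G=\sum_{i\ge0}(\gamma P)^i$ and $\|s\|_{\mathsf G}=\|\mathsf G|s|\|_\infty$. This is a norm, and $\|s\|_\infty\le\|s\|_{\mathsf G}\le\|s\|_\infty/(1-\gamma)$. If $s=(I+\gamma P)h$, the Neumann series gives $\|h\|_\infty\le\|s\|_{\mathsf G}$.

Write $\Gamma(h)=P(h^2)-(Ph)^2$. Since $\gamma(Ph)^2\ge(s-h)^2\ge h^2-2sh$, we have
$$\gamma\Gamma(h)\le2sh-(I-\gamma P)(h^2).$$
Applying the positive operator $\mathsf G$ yields
$$\gamma\,\mathsf G\Gamma(h)\le2\|s\|_{\mathsf G}^2. \tag{10}$$

The derivative of $Q=Q_z$ at $h$ in the direction $h'$ is $\big(P(e^hh')-Pe^h\,Ph'\big)/Pe^h$. Its absolute value is at most $e^{2\|h\|_\infty}\sqrt{\Gamma(h)\Gamma(h')}$. Let $s'=(I+\gamma P)h'$ and suppose $\|s\|_{\mathsf G}\le\frac18$. Then (10) and the Cauchy–Schwarz inequality for $\mathsf G$ give
$$\|\gamma\,DQ(h)h'\|_{\mathsf G}\le2e^{1/4}\|s\|_{\mathsf G}\|s'\|_{\mathsf G}\le\tfrac13\|s'\|_{\mathsf G}. \tag{11}$$

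We prove $\|r_j\|_{\mathsf G}\le2^{-j}/20$ by induction. The case $j=0$ follows from the hypothesis. Assume the bound up to $j$, and put $s_i=(I+\gamma P)h_i$. By (9), $\|e_i\|_{\mathsf G}\le\frac18\|r_i\|_{\mathsf G}$, so $\|s_{i+1}-s_i\|_{\mathsf G}\le\frac98\|r_i\|_{\mathsf G}$. Hence $s_j$ and $s_{j+1}$ have norm at most $\frac9{80}<\frac18$. By (5),
$$r_{j+1}=-e_j-\gamma\big(Q(h_{j+1})-Q(h_j)\big).$$
Integrating (11) along the segment gives $\|r_{j+1}\|_{\mathsf G}\le(\frac18+\frac13\cdot\frac98)\|r_j\|_{\mathsf G}=\frac12\|r_j\|_{\mathsf G}$. ∎

*Proof of Proposition 4.2.* We maintain $\|r_\gamma(z)\|_\infty\le(1-\gamma)/80$, which holds at $\gamma=0$, $z=0$. Write
$$z-z_*=\gamma(Tz-Tz_*)-(1-\gamma)z_*-r_\gamma(z).$$
Nonexpansiveness and Lemma A.1(a) give $\|z-z_*\|_\infty\le4M$. Hence $\|Tz\|_\infty\le7M$ and $\epsilon(z)\le8M(1-\gamma)$.

Increase $\gamma$ to $\gamma'=\gamma+(1-\gamma)/(560M)$. Then
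$$\|r_{\gamma'}(z)\|_\infty\le(1-\gamma)/40\le(1-\gamma')/20 .$$
Lemma A.6 restores the invariant at $\gamma'$ after $\lceil\log_2(4/(1-\gamma'))\rceil$ corrections. Stop when $8M(1-\gamma)\le R^{-p}$. There are at most $C_pM^2$ stages, each with at most $C_pM$ corrections, and $1-\gamma'\ge R^{-C_p}$ throughout.

To compute a correction, apply Proposition 4.1 to $b=r_j$ and add $\Pi r_j/(1-\gamma')$. The added term solves the $\xi$-component exactly, since $(I+\gamma'P)\xi=(1-\gamma')\xi$. By (8), the accuracy (9) costs at most $C_pM^{5/3}R^{1/3}$ rounds. The total is at most $C_pM^{14/3}R^{1/3}$. ∎

### A.4 Proposition 3.1

**One Newton step.** Let $r=Tz-z$ with $\|r\|_\infty\le1$. Both $1$ and $e^r$ are orthogonal to $\xi$ in $L^2(m_z)$, because $m_z$ and $e^rm_z=(\mu,\nu)$ each give equal mass to $\mathcal X$ and $\mathcal Y$. Thus
$$\|\Pi r\|_\infty=\|\Pi(e^r-1-r)\|_\infty\le\|r\|_\infty^2 .$$
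By (5), the residual after the step is $r-(I+P)h-Q(h)$. Proposition 4.1 therefore shows that a step of size $n$ satisfies
$$\epsilon(z+h)\le e^{\Lambda}\max\{e^{-g(n)},\epsilon(z)\}\,\epsilon(z),\qquad\Lambda=C_0M, \tag{12}$$
for a universal $C_0\ge3$.

**The schedule.** Since $g(1)<1$, we have $n_0\ge2$, and (7) gives $g(n_0)\le4g(n_0-1)\le8\Lambda$. So the first step starts with $\epsilon\le e^{-g(n_0)}$.

Suppose a step of size $n\ge n_0$ starts with $\epsilon\le e^{-g(n)}$. By (12), it multiplies $\epsilon$ by at most $e^{\Lambda-g(n)}\le e^{-g(n)/2}$. After six such steps, $\epsilon\le e^{-4g(n)}\le e^{-g(2n)}$. The starting condition thus holds at every step, including a shortened last one.

Let $n_1,\dots,n_J$ be the step sizes. Line 3 of the algorithm and Lemma A.1(b,c) give
$$\Delta(z_\ell)\le\|z_\ell^\oplus-z_*^\oplus\|_\infty^2\le50R^8\exp\Big(2J\Lambda-2\sum_{j=1}^Jg(n_j)\Big)\Delta(0). \tag{13}$$

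**The overhead.** Write $\ell=yM^5R^{1/3}$ and $\bar n=\sum_{j=1}^Jn_j$. Below, $o(\cdot)$ refers to $y\to\infty$, uniformly in $M\ge1$. We have $J\le C\log\ell$. By Proposition 4.2 and (8),
$$\ell-\bar n\le CM^5R^{1/3}+2J=o(\ell).$$
We claim that
$$(\ell-\bar n)\log(1+\varrho_\ell)+M(J+1)=o\big(\ell\min\{1,\varrho_\ell\}\big). \tag{14}$$
For the second term, $M(J+1)\le CM(M+\log y)$, while $\ell\min\{1,\varrho_\ell\}\ge yM^5$. For the first term, the case $\varrho_\ell\le1$ follows from $\ell-\bar n=o(\ell)$. If $\varrho_\ell>1$, then $R\le4\ell$, so $M^5R^{1/3}\le C\sqrt\ell$ and the term is at most $C\sqrt\ell\log\ell$. This proves (14).

**The gain.** Take $y$ large enough that $\bar n\ge\ell/2$, and set $t_j=n_j/\bar n$. The doubling schedule gives $t_j\le C2^{-(J-j)/6}$, and hence
$$\sum_jt_j\log(1/t_j)\le\sum_j\sqrt{t_j}\le C .$$
Also $\varrho_{n_j}\ge(n_j/\ell)\varrho_\ell\ge t_j\varrho_\ell/2$. The function $u\mapsto\log(1+ae^u)$ is convex for $a>0$, so Jensen's inequality gives
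$$2\sum_jg(n_j)\ge\bar n\sum_jt_j\log\big(1+\tfrac{\varepsilon_0}2\varrho_\ell t_j\big)\ge\bar n\log\Big(1+\tfrac{\varepsilon_0}2\varrho_\ell\prod_jt_j^{t_j}\Big)\ge\bar n\log(1+\varepsilon_1\varrho_\ell)$$
for a universal $\varepsilon_1\in(0,1]$.

By (14), the factor multiplying $\Delta(0)$ in (13) is at most
$$\exp\big(-\ell\log(1+\varepsilon_1\varrho_\ell)+o(\ell\min\{1,\varrho_\ell\})\big).$$
Finally, $\log(1+\varepsilon_1\varrho)-\log(1+\varepsilon_1\varrho/2)\ge\frac{\varepsilon_1}4\min\{1,\varrho\}$. Once $y$ exceeds a universal constant, the factor is at most $(1+\varepsilon_1\varrho_\ell/2)^{-\ell}$. This is (3). ∎

### A.5 Proposition 3.2

**A finite model.** Note that $\ell\ge2$. Set
$$n=5\ell,\qquad s=\lceil n/R\rceil,\qquad p=\Big(1+\frac{2n}{Rs}\Big)^{-1}.$$
Let $\hat{\mathcal X}=\{1,\dots,n\}$, and let $\hat{\mathcal Y}$ be the family of its $s$-element subsets. Give both the uniform measure. Define the symmetric stochastic matrix $W$ by $(Wv)_i=\frac12(v_{i-1}+v_{i+1})$, with the conventions $v_0=v_1$ and $v_{n+1}=v_n$. With $f_i=n\mathbf 1_{\{i=1\}}-1$, put
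$$K_t(i,y)=1-p+\frac{pn}s\sum_{m\in y}W_{im}+tf_i .$$
All row and column means of $K_0$ equal one, and $K_t$ has mean one. Moreover,
$$\frac{\max K_0}{\min K_0}\le1+\frac{pn}{(1-p)s}=1+\frac R2<R .$$
So for small $t$, $K_t$ is the normalized kernel of a cost bounded by $M$. Write $\mathsf K_t$, $F_t$ and $\Delta_t$ for the associated objects.

Let $\mathcal V_j$ consist of the pairs $(\varphi,\psi)$ for which $\varphi$ is constant on $\{i>j\}$ and $\psi(y)$ depends only on $y\cap\{1,\dots,j\}$. These are the functions measurable for an increasing sequence of partitions. We claim that
$$\mathsf K_t\mathcal V_j\subset\mathcal V_{j+1}. \tag{15}$$
Indeed, $W$ maps vectors that are constant beyond $j$ to vectors that are constant beyond $j+1$. By symmetry, $\mathbb E[\psi(y)\mathbf 1_{\{m\in y\}}]$ is constant for $m>j$, which handles the first component. For the second, $\sum_{m\in y}(W\varphi)_m$ depends only on $y\cap\{1,\dots,j+1\}$, since $|y|=s$. The term $tf$ contributes an element of $\mathcal V_1$.

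**Hiding the labels.** We use Lyapunov's convexity theorem in the following form. Given finitely many integrable functions on a set of positive atomless measure, the set can be split into finitely many pieces of prescribed proportions, on each of which every function keeps its average.

We build measure-preserving label maps $[0,1]\to\hat{\mathcal X}$ and $[0,1]\to\hat{\mathcal Y}$ while running the method. We may assume that it uses exactly $\ell$ rounds. At stage $j=0,\dots,\ell$, the two intervals have been divided into cells that correspond to the partition of $\mathcal V_j$. The method has received $j$ answers and produces $h_j$, which is a query if $j<\ell$ and the output if $j=\ell$. Let $\hat h_j\in\mathcal V_j$ list its cell averages.

Refine the cells to those of $\mathcal V_{j+1}$, or to individual labels if $j=\ell$, keeping the averages of $h_0,\dots,h_j$. If $j<\ell$, answer with $\mathsf K_t\hat h_j$. By (15), this is a function of the cells already constructed.

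At the end, let $K$ be $K_t$ composed with the label maps. The conditional expectation of each $h_j$ given the labels is $\hat h_j$, so all answers were correct for $K$. By Jensen's inequality, conditioning on the labels does not decrease $F$. Hence $\max F=\max F_t$, and
$$\frac{\Delta(h_\ell)}{\Delta(0)}\ge\frac{\inf_{\mathcal V_\ell}\Delta_t}{\Delta_t(0)}. \tag{16}$$
The right side does not depend on the method, so $t$ can be fixed in advance.

**The limit $t\to0$.** Modulo $\xi$, the concave function $F_0$ has a nondegenerate maximum at zero, and $F_t(0)=0$. For any subspace $\mathcal V\ni\xi$, the implicit function theorem and Taylor's formula give
$$\max_{\mathcal V}F_t=t^2\max_{\mathcal V}\mathsf q+o(t^2),\qquad\mathsf q(z)=-\mathbb E[f\varphi]-\tfrac12\mathbb E[(z^\oplus)^2K_0].$$
Allowing arbitrary $\psi$ in $\mathcal V_\ell$ only lowers the ratio in (16). We may take $\varphi$ to have mean zero, and the best $\psi$ is then $-\frac ps\sum_{m\in y}(W\varphi)_m$. The variance formula for sampling without replacement gives
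$$\max_\psi\mathsf q=-\varphi_1-\frac1{2n}\varphi^{\mathsf T}(I-\sigma^2W^2)\varphi,\qquad\sigma^2=p^2\frac{n-s}{s(n-1)} .$$
Let $v=(I-\sigma^2W^2)^{-1}\mathbf e_1$, with mean $\bar v$. The maximizer is $-n(v-\bar v)$, and the maximum is positive and at most $nv_1/2$. Since $I-\sigma^2W^2\succeq(1-\sigma^2)I$, the limit of the right side of (16) is at least
$$\frac{1-\sigma^2}{v_1}\,\min_{u\in\mathbb R}\sum_{i>\ell}(v_i-u)^2. \tag{17}$$

**The tail of $v$.** Define $a>0$ by $\sigma\cosh a=1$. Reflect the path into the cycle $\mathbb Z/2n\mathbb Z$ through $v_{1-i}=v_i$. The equation for $v$ becomes
$$v_i-\tfrac{\sigma^2}4(v_{i-2}+2v_i+v_{i+2})=\mathbf 1_{\{i\in\{0,1\}\}}.$$
Even and odd sites decouple, and substitution verifies that
$$v_i=\frac{\cosh\big(a(n-2\lfloor i/2\rfloor)\big)}{\tanh a\,\sinh(an)},\qquad1\le i\le n .$$

We check below that $a\ell\ge1$. Pair each of the $\ell$ even indices $i\in(\ell,3\ell]$ with $i+2\ell$. The two numerators differ by
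$$2\sinh(a\ell)\sinh\big(a(n-i-\ell)\big)\ge\tfrac12(1-e^{-2})^2e^{a(n-i)}\ge\tfrac13e^{a(n-i)} .$$
Each pair contributes at least $\frac12(v_i-v_{i+2\ell})^2$ to the sum in (17). Also $1-\sigma^2=\tanh^2a$ and $\sinh(an)\cosh(an)\le e^{2an}/4$. So (17) is at least
$$\frac29\tanh a\;e^{-2a(\ell+2)}\,\frac{1-e^{-4a\ell}}{1-e^{-4a}}\ \ge\ \frac{1-e^{-4}}{18}e^{-2a(\ell+2)}\ >\ \frac1{20}e^{-2a(\ell+2)}, \tag{18}$$
where we used $\tanh a/(1-e^{-4a})=(1+e^{-2a})^{-2}\ge\frac14$.

**The two regimes.** If $n\le R$, then $s=1$ and $\sinh(a/2)=\sqrt{n/R}$. Hence $\sqrt{n/R}\le a\le2\sqrt{n/R}\le2$. Thus $a\ell\ge\sqrt{5\ell^3/R}\ge1$, and
$$e^{2a(\ell+2)}\le e^{4a\ell}\le\big(1+C\sqrt{\ell/R}\big)^\ell .$$

If $n>R$, then $2\le s\le2n/R\le n/2$ and $p\ge\frac13$. Hence $2\le\cosh^2a\le18s$. Thus $a>\frac12$, so $a\ell\ge1$. Also $e^{2a}\le720\ell/R$, and
$$e^{2a(\ell+2)}\le(720\ell)^2(720\ell/R)^\ell\le(C\ell/R)^\ell .$$

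In both cases, (16)–(18) give (4) for all sufficiently small $t>0$. ∎

### A.6 Corollary 3.3

For the upper bounds, apply (3) with a large universal $C'$. If $L\le R$, take $\ell=\lceil C'R^{1/3}(ML^{2/3}+M^5)\rceil$ and use
$$\ell\log(1/k_\ell)\ge C^{-1}\min\{\ell,\ \ell^{3/2}M^{-3/2}R^{-1/2}\}.$$
If $L\ge R$, take $\ell=\lceil C'L/\log(1+L/R)\rceil\ge C'R$ and use $u/\log(1+u)\ge\sqrt{1+u}$ with $u=L/R$.

Conversely, suppose that $\ell$ rounds suffice. Applying (4) with $\lceil R^{1/3}\rceil$ rounds excludes $\ell<R^{1/3}$ once $L\ge C$. For $R^{1/3}\le\ell\le R$, (4) gives $L\le C\ell^{3/2}R^{-1/2}$. For $\ell\ge R$, it gives $L\le C\ell\log(1+\ell/R)$. Solving for $\ell$ yields the lower bounds.

For fixed $M$, the factors in (3) and (4) both equal $\exp(-\ell\log\ell+O(\ell))$. This gives the last claim. ∎

### A.7 Proposition 3.4

(i) When $\pi_z$ has mass one, (1) reads $\Delta(z)=\log\pi_*(e^u)-\pi_*(u)$. By Hoeffding's lemma, this is at most $[z-z_*]^2/8$. By (6) and Lemma A.1(b), $[z^{\rm sym}_\ell-z_*]\le4R\tau^{\ell-1}\epsilon(T0)$. Now apply Lemma A.1(c).

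(ii) Let $\mathcal X=\mathcal Y=\{-1,1\}$ and $c_\lambda(x,y)=-Mxy$, and let $\mu=\nu$ have mean $t$. Both potentials in (2) have the form $x\mapsto b_\ell x+\text{const}$, with $b_0=0$ and
$$b_{\ell+1}=-\operatorname{artanh}\big(\tau\tanh(b_\ell+\operatorname{artanh}t)\big).$$
As $t\to0$, the fixed point is $b_*=-\tau t/(1+\tau)+o(t)$, and $(b_\ell-b_*)/(b_0-b_*)\to(-\tau)^\ell$. The gap equals $(1+\tau+o(1))(b_\ell-b_*)^2$. The ratio of gaps therefore tends to $\tau^{2\ell}$.

(iii) Let $\mu=\nu=(\frac15,\frac45)$. For $t>0$, let $\mathcal G$ be the probability matrix proportional to $\begin{pmatrix}1&t\\t&16\end{pmatrix}$, and put $c_\lambda=-\log\frac{\mathrm d\mathcal G}{\mathrm d(\mu\otimes\nu)}$. The first iterate $\pi_1$ has entries proportional to $\mu_i\nu_j\mathcal G_{ij}/(\mathcal G_{i\cdot}\mathcal G_{\cdot j})$, where dots denote sums. As $t\to0$,
$$\pi_*\to\operatorname{diag}\big(\tfrac15,\tfrac45\big),\qquad\mathcal G\to\operatorname{diag}\big(\tfrac1{17},\tfrac{16}{17}\big),\qquad\pi_1\to\operatorname{diag}\big(\tfrac12,\tfrac12\big).$$
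All off-diagonal entries are of exact order $t$. For $\pi_*$, this follows from its symmetry and its cross-ratio $t^2/16$. These entries therefore contribute nothing to the limiting entropies, and
$$\Delta(0)\to\tfrac15\log\tfrac{17}5+\tfrac45\log\tfrac{17}{20}<0.12,\qquad\Delta(z_1^{\rm sym})\to\tfrac15\log\tfrac25+\tfrac45\log\tfrac85>0.19 .$$
Any sufficiently small $t>0$ gives the required example. ∎
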